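# Cloud Network Control under Reconfiguration Delay and Cost: When Logarithmic Backlog Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud node or link that changes its configuration suffers a delay and pays a cost. For this setting, Wang, Llorca, Tulino and Javidi stated a tradeoff of $O(1/V)$ in cost gap against $O(V)$ in backlog. We give a distributed policy with stronger guarantees. It uses no arrival statistics, but each resource $r$ must know its own delay $\delta_r$ and cost $\eta_r$. For bounded i.i.d. arrivals with capacity slack $\epsilon$, its cost gap is $O(1/V)$, uniformly in the overheads, and its backlog is $O(V+1/\epsilon)$. If the optimal dual profits $\pi_r$ of the resources are unique, the backlog is $O(\sigma V+\log V)$. Here $\sigma$ is the sum of $\eta_r+\delta_r\pi_r$ over the resources that some minimum-cost static plan time-shares. In particular, the backlog is logarithmic under arbitrary delays if reconfiguration costs are zero and some minimum-cost plan saturates no resource. When both the profits and the plan are unique, we prove lower bounds for all policies that run one commodity per resource at full rate. The term $\sigma V$ is necessary up to a factor independent of the overheads. The logarithm is necessary if some resource is saturated and a slot can have no arrivals. We also show that the earlier policy can violate its stated cost bound when reconfiguration costs are positive.

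## I. Introduction

Operators of virtualized networks keep their expenses low by resizing processing and transmission resources as demand changes. Backpressure policies such as Dynamic Cloud Network Control (DCNC) [2] make these decisions locally and without traffic statistics. They may, however, change a configuration in every slot, while real resources take time and money to reconfigure.

Wang, Llorca, Tulino and Javidi [1] added both overheads to the model and proposed Adaptive DCNC (ADCNC), which switches only when the gain exceeds a threshold. Their main theorem states that, for a control parameter $V$, the average cost is within $O(1/V)$ of the minimum and the average backlog is $O(V)$. This backlog bound is linear in $V$ for every network, however small the overheads are and wherever they occur.

We show that the linear term can be confined to the resources that are time-shared at the optimum and lose something by switching. Our contributions, all for bounded i.i.d. arrivals with positive capacity slack, are as follows.

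- **(i)** We propose Ledger DCNC (LDCNC), a distributed policy that plans on counters and executes its plans in batches. It stabilizes the network for every $V\ge1$ and achieves the $[O(1/V),O(V)]$ tradeoff, with explicit dependence on the overheads and the slack (Theorem 2).
- **(ii)** If the optimal resource profits are unique, the same policy has backlog $O(\sigma V+\log V)$, where $\sigma$ is an explicit switching penalty (Theorem 3). When $\sigma=0$, this improves the bound of [1] exponentially.
- **(iii)** We prove lower bounds for all policies that use single-commodity, full-rate configurations (Theorem 1). If the profits and the optimal static plan are unique, the best backlog at cost gap $\gamma$ is $\Theta(\sigma/\gamma)$ when $\sigma>0$ and $O(\log(1/\gamma))$ when $\sigma=0$ (Corollary 1).
- **(iv)** We show that the cost bound stated in [1] fails for ADCNC on a single link with a positive reconfiguration cost (Proposition 1). Thus (i) also supplies a policy for which that tradeoff holds.

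Section II describes the model and Section III reviews earlier work. Section IV gives the lower bounds and the counterexample. Section V presents LDCNC and its guarantees. Sections VI–VIII contain examples, extensions and conclusions. All proofs are in the Appendix.

*Notation:* $[x]^+=\max\{x,0\}$, applied entrywise to vectors. We write $\mathbb 1\{\cdot\}$ for an indicator, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

## II. System Model

We use the model of [1], in notation that treats nodes and links alike. Each processing node and each link is a *resource* $r$, and there are $R$ of them. Each node–commodity pair has a *queue* $n$, and there are $N$ of them. Fully processed packets leave on reaching their destination, so they have no queue there.

### A. Service Model

Resource $r$ has a finite set $\mathcal A_r$ of *configurations*. Configuration $0$ is idle, with no capacity and no cost. Any other configuration $a$ specifies a number of resource units and one commodity, which is run at the full allocated rate, as under DCNC and ADCNC.

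A configuration $a\ne0$ costs $c_a>0$ per slot, including both allocation and flow costs. It serves a queue $n(a)$ at rate $\mu_a>0$. Unless the packets leave the network, it feeds another queue $n'(a)$ at rate $\xi_a\mu_a>0$. Transmission keeps the commodity and has $\xi_a=1$. Processing advances the commodity along its service chain.

Let $b_a\in\mathbb R^N$ have entry $\mu_a$ at $n(a)$, entry $-\xi_a\mu_a$ at $n'(a)$, and zeros elsewhere. Put $b_0=0$, $c_0=0$, and
$$G_r=\sum_n\max_{a\in\mathcal A_r}|b_{a,n}|,\qquad G=\max\{1,\max_rG_r\}.$$
By "the network" we mean these data, without the overheads introduced next.

### B. Reconfiguration Delay and Cost

When resource $r$ changes configuration, it pays $\eta_r\ge0$ and is unavailable for $\delta_r\in\{0,1,2,\dots\}$ slots. It pays no running cost during those slots. We write $\Delta$ for the collection of these overheads, and $\delta_{\max},\eta_{\max}$ for their maxima.

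The *effective configuration* $\alpha_r(t)$ is $0$ while $r$ is unavailable, and is its current configuration otherwise. The cost of slot $t$ is
$$h(t)=\sum_r\Big(c_{\alpha_r(t)}+\eta_r\mathbb 1\{r\text{ starts a reconfiguration at }t\}\Big).$$

### C. Queueing Model

The arrival vectors $A(t)$ are i.i.d., with mean $\lambda$ and entries in $[0,A_{\max}]$. The network starts empty and idle. As in [1],
$$Q_n(t+1)=\Big[Q_n(t)-\sum_r[b_{\alpha_r(t),n}]^+\Big]^++\sum_r[-b_{\alpha_r(t),n}]^++A_n(t).\tag{1}$$
No packet is dropped, and null packets sent from an empty queue count as backlog downstream.

### D. Problem Formulation

For a process $f$, let $\bar f=\limsup_{T\to\infty}T^{-1}\sum_{t<T}f(t)$. For a vector process we average the $\ell_1$ norm. A bound holds *in expectation* if it holds with $\mathbb Ef(t)$ in place of $f(t)$. The aim is to keep both $\bar h$ and $\bar Q$ small.

A *static plan* $x$ assigns to each resource a probability vector $x_r$ on $\mathcal A_r$. The minimum average cost of [1, Theorem 1] is the value of the linear program
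$$h^*(\lambda)=\min\Big\{\sum_{r,a}c_ax_{r,a}:\ \sum_{r,a}b_ax_{r,a}\ge\lambda\Big\}.\tag{2}$$
The capacity region $\Lambda$ is the set of $\lambda\ge0$ for which (2) is feasible. **We assume throughout that $\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$.** Entries of $\lambda$ may be zero.

Given queue prices $p\ge0$, the *profit* of resource $r$ is $\pi_r(p)=\max_{a\in\mathcal A_r}(p\cdot b_a-c_a)\ge0$. Duality gives
$$h^*(\lambda)=\max_{p\ge0}\Big\{p\cdot\lambda-\sum_r\pi_r(p)\Big\}.\tag{3}$$
Let $X^*$ and $P^*$ be the optimal sets of (2) and (3). The slack $\epsilon$ makes $P^*$ bounded.

**Definition 1.** A plan $x$ *time-shares* $r$ if $x_r$ is not a point mass, and *saturates* $r$ if $x_{r,0}=0$. Let $\mathcal S(x)$ be the set of resources that $x$ time-shares, and let $\mathcal S=\bigcup_{x\in X^*}\mathcal S(x)$.

**Definition 2.** The rate $\lambda$ is *regular* if, for each $r$, the profit $\pi_r(p)$ has the same value $\pi_r$ at all $p\in P^*$. Its *switching penalty* is then
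$$\sigma=\sum_{r\in\mathcal S}(\eta_r+\delta_r\pi_r).$$

Regularity holds when $P^*$ is a single point. Since $h^*$ is convex and piecewise linear, this covers every interior point of $\Lambda$ outside finitely many hyperplanes. Regularity also holds whenever some optimal plan saturates no resource, because complementary slackness then forces every profit to be zero.

## III. Related Work

The closest result is [1, Theorem 2]. It states that ADCNC satisfies, with probability 1,
$$\bar h\le h^*(\lambda)+\frac BV,\qquad \bar Q\le\frac{B+V[h^*(\lambda+\epsilon\mathbf 1)-h^*(\lambda)]}{\epsilon},\tag{4}$$
where $B$ depends on the network, $A_{\max}$ and $\Delta$. This is the form of guarantee that the drift-plus-penalty method [3] gives for DCNC without overheads [2]. Krishnasamy et al. [4] obtain stability and near-minimum cost under base-station switching costs by learning the statistics. Queue-length scaling under switching delay, without a cost objective, is studied in [5], [6].

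Better tradeoffs are known when switching is free. Neely [7], [8] obtained logarithmic tradeoffs for certain single-hop systems. Huang and Neely [9] showed that backpressure queues are exponentially attracted to a scaled Lagrange multiplier. For polyhedral problems with a unique multiplier, they obtained $O(\log^2V)$ backlog while dropping a small fraction of packets. LIFO service gives a similar delay to most packets [10]. For a single queue, Vineeth and Mukherji [11] showed that the tradeoff depends on where the arrival rate lies on the cost curve. None of these models has reconfiguration overhead.

Several of our ingredients are borrowed. Running backpressure on counters with slightly inflated arrivals is the shadow-queue idea of Bui, Srikant and Stolyar [12]. Valls and Leith [13] track a dual iteration with discrete actions and reorder those actions in blocks to meet switching constraints. Our execution rule is gated polling [14]. The attraction argument in Appendix E adapts [9]. The logarithmic lower bound uses a rare run of arrivals, in the spirit of [7], and the linear one extends the balance between setup and holding costs known for a single server [15].

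The additions here are a toll that sets each resource's batch size, an inflation rate that decreases with congestion, and an analysis that identifies $\sigma$ and allows nonunique prices at unused queues.

## IV. Impact of Reconfiguration Delay/Cost

Overheads change neither $\Lambda$ nor $h^*$ [1, Theorem 1]. They do change the backlog needed to approach $h^*$. A switch costs $\eta_r$ directly and forgoes $\delta_r\pi_r$ in profit. A time-shared resource for which this sum is positive must therefore work in long batches.

**Theorem 1.** *Fix $p\in P^*$ and let*
$$\sigma_-=\min_{x\in X^*}\sum_{r\in\mathcal S(x)}\big(\eta_r+\delta_r\pi_r(p)\big).$$
*There are $\kappa,K,\gamma_0>0$, depending only on the network, the arrival law and $p$, with the following property. Let a nonanticipating policy use the configurations of Section II-A and satisfy $\bar h\le h^*(\lambda)+\gamma$ in expectation, where $0<\gamma\le\gamma_0$. Then, in expectation:*

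*(a) $\bar Q\ge\kappa\sigma_-/\gamma-1$.*

*(b) If some $\pi_r(p)>0$ and $\Pr(A(0)=0)>0$, then $\bar Q\ge\kappa\log(1/\gamma)-K$.*

The policy may be centralized, randomized and informed of the arrival law. Regularity is not needed. The proof is in Appendix A.

The need for long batches also affects ADCNC. Its switching threshold is given by a strictly increasing function $g$ with $g(0)=0$ and $g(x)/x\to0$. Such a threshold can make the batches too short.

**Proposition 1.** *Consider one link leading to the destination, with one resource unit of capacity $1$ and cost $1$, no flow cost, $\delta=0$ and $\eta>0$. Let $A(t)=1/2$ in every slot. For every such $g$ and all large $V$, ADCNC has*
$$\bar h-h^*\ge\frac{\eta}{2g(V)+2},\qquad\bar Q\ge V-g(V)-1.$$

The proof is in Appendix B. It follows that $V(\bar h-h^*)\to\infty$, contrary to (4). The product $\bar Q\,(\bar h-h^*)$ also diverges, so rescaling $V$ does not restore the tradeoff. The argument in [1, Appendix B] treats only zero reconfiguration costs.

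## V. Ledger-Based Cloud Network Control

### A. Ledger DCNC Policy

Fix $V\ge1$ and set
$$L_r=\max\{1,\lceil\eta_rV\rceil\},\qquad d_r=|\mathcal A_r|\,\delta_r.$$
Each queue has a *counter* $Z_n$. Each resource has a *ledger*, whose entry $D_{r,a}$, for $a\ne0$, is the number of slots of configuration $a$ that have been planned but not yet run. Let $D_r=\sum_{a\ne0}D_{r,a}$. All these quantities start at zero.

**Planning decisions.** In every slot $t$:

1. Resource $r$ computes its *weight* and its *toll*,
$$W_r(t)=\max_{a\in\mathcal A_r}\{Z(t)\cdot b_a-Vc_a\},\qquad y_r(t)=\begin{cases}[D_r(t)-L_r]^+/d_r,&\delta_r>0,\\0,&\delta_r=0.\end{cases}$$
2. If $W_r(t)>y_r(t)$, it plans a maximizing configuration $\beta_r(t)$. Otherwise it plans $\beta_r(t)=0$.
3. With $\theta_n(t)=1/(V+Z_n(t))$, the counters and ledgers become
$$Z(t+1)=\Big[Z(t)+A(t)+\theta(t)-\sum_rb_{\beta_r(t)}\Big]^+,$$
$$D_{r,a}(t+1)=D_{r,a}(t)+\mathbb 1\{\beta_r(t)=a\}-\mathbb 1\{\alpha_r(t)=a\}.$$

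**Execution decisions.** Each resource works in its own consecutive *cycles*. If a cycle begins at time $t$:

1. The resource records $F_a=D_{r,a}(t)$ and $F=\sum_aF_a$. It fixes the cycle length $\ell=\max\{L_r,F+d_r\}$.
2. It takes each $a$ with $F_a>0$ in turn, reconfigures to $a$ if necessary, and runs it for $F_a$ slots.
3. If time remains, it reconfigures to $0$ and waits for the cycle to end.

A cycle contains at most $|\mathcal A_r|$ reconfigurations, so they all fit in it. A resource reads only the counters at its own endpoints and reports its plan to those endpoints. Unlike ADCNC, it also uses its own overheads.

### B. Performance Analysis

Let $\ell_r(t)$ be the length of the cycle of $r$ that contains slot $t$. Call a slot *lossy* for $r$ if $\alpha_r(t)=0$ and $y_r(t)>0$. The first lemma shows that the tolls of lossy slots total at most one unit per slot of the cycle, whatever the delay.

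**Lemma 1.** *Under LDCNC:*

*(a) $D_r(t)\le\ell_r(t)$. Each cycle is at most $d_r$ slots longer than its predecessor, and $\ell_r(t)^2\le\ell_r(0)^2+3d_rt$. If $\delta_r=0$, every cycle has length $L_r$.*

*(b) A cycle of length $\ell$ has at most $d_r$ lossy slots, and $y_r\le\ell/d_r$ in each of them.*

The second lemma shows that the real backlog depends only on the fluctuations of the counters and ledgers. The inflation $\theta$ gradually erases old fluctuations.

**Lemma 2.** *Let $U(t)=Z(t)+\sum_r\sum_{a\ne0}b_aD_{r,a}(t)$. Under LDCNC,*
$$Q_n(t)\le A_{\max}+RG+\max_{0\le s\le t}\Big\{U_n(t)-U_n(s)-\sum_{\tau=s}^{t-1}\theta_n(\tau)\Big\}.\tag{5}$$

Both lemmas are proved in Appendix C. They lead first to a guarantee that needs no regularity.

**Theorem 2.** *There is a constant $B$, depending only on the network and $A_{\max}$, such that for every finite $\Delta$, every $V\ge1$ and every $\lambda$ with $\lambda+\epsilon\mathbf 1\in\Lambda$, LDCNC satisfies*
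$$\bar h\le h^*(\lambda)+\frac BV,\qquad\bar Q\le B\Big[(1+\delta_{\max})\Big(V+\frac1\epsilon\Big)+\eta_{\max}V\Big],$$
*with probability 1 and in expectation. In particular, $Q(t)/t\to0$ with probability 1.*

Our main result sharpens the backlog bound for the same policy, with the same cost guarantee.

**Theorem 3.** *Suppose in addition that $\lambda$ is regular. There is a constant $K$, depending on the network, $\Delta$ and the arrival law, such that for every $V\ge2$, LDCNC satisfies*
$$\bar Q\le2V\sum_{r\in\mathcal S}G_r\big(\eta_r+|\mathcal A_r|\,\delta_r\pi_r\big)+K\log V,\tag{6}$$
*with probability 1 and in expectation. Hence its tradeoff is $[O(1/V),\,O(\sigma V+\log V)]$.*

The proofs are in Appendices D and E. The policy does not need to know $\mathcal S$, the profits, or whether $\lambda$ is regular.

Let $Q^*(\gamma)$ be the infimum of the expected average backlog over the policies of Theorem 1 with cost gap at most $\gamma$.

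**Corollary 1.** *Suppose that $\lambda$ is regular and that (2) has a unique solution. There are $\kappa,K>0$, independent of $\Delta$, such that*
$$\kappa\sigma\le\liminf_{\gamma\downarrow0}\gamma Q^*(\gamma)\le\limsup_{\gamma\downarrow0}\gamma Q^*(\gamma)\le K\sigma.$$
*If $\sigma=0$, then $Q^*(\gamma)=O(\log(1/\gamma))$. This order is exact if the optimal plan saturates some resource and $\Pr(A(0)=0)>0$. LDCNC with $V=B/\gamma$ attains all these upper bounds.*

This follows from Theorems 1–3. Uniqueness gives $\sigma_-=\sigma$, and a saturated resource has $\pi_r>0$ by (13) below.

## VI. Examples

### A. Reconfiguration Delay

Suppose that all $\eta_r$ vanish and that some optimal plan saturates no resource. Then $\lambda$ is regular and $\sigma=0$. LDCNC achieves $[O(1/V),O(\log V)]$ on any topology and under any delays, even if there are many optimal routes.

Delay alone can nevertheless force a linear backlog. Take one link with rates $0,1,2$ at costs $0,1,3$, and let $1<\lambda<2$. The optimal plan mixes the two positive rates. The price is $2$ and the profit is $1$, so $\sigma=\eta+\delta$.

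### B. Reconfiguration Cost

Send one fully processed commodity from node 1 to node 3 over links $(1,3)$, $(1,2)$ and $(2,3)$, each of rate 1 and cost 1. Let the arrivals at node 1 have mean in $(1,2)$ and be zero with positive probability. The optimal plan runs the direct link continuously and time-shares the detour. The prices at nodes 1 and 2 are $2$ and $1$, so $\sigma=\eta_{12}+\eta_{23}$.

The optimal backlog is therefore $\Theta(1/\gamma)$ if either detour link has a reconfiguration cost, and $\Theta(\log(1/\gamma))$ otherwise. Neither the three delays nor $\eta_{13}$ affects the order.

## VII. Extensions

(1) *Uncertain or unequal overheads.* LDCNC may be run with upper bounds in place of $\delta_r$ and $\eta_r$. Theorems 2 and 3 then hold with those bounds, because the proofs use only that a cycle runs its $F$ recorded slots with at most $|\mathcal A_r|$ reconfigurations. This covers different overheads for changing the commodity and for changing the number of units.

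(2) *Divisible capacity.* The formulation in [1] also allows a resource to divide its capacity among commodities or to run below its allocated rate. This changes neither $\Lambda$ nor $h^*$, and LDCNC remains admissible, so Theorems 2 and 3 still apply. We do not claim Theorem 1 for this larger class of policies.

## VIII. Conclusion

LDCNC achieves the $[O(1/V),O(V)]$ tradeoff under all finite overheads and improves the backlog to $O(\sigma V+\log V)$ at regular rates. When the optimal plan is also unique, the linear term is unavoidable for single-commodity, full-rate policies. We have not determined the optimal order in general when the profits or the plan are not unique, nor whether the logarithm is needed when no resource is saturated.

## Appendix

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. Subscripted constants are fixed. We use repeatedly that a nonnegative sequence with $f(0)=0$ and increments at most $K$ satisfies
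$$f(t)^2\le2K\sum_{\tau\le t}f(\tau).\tag{7}$$

### A. Proof of Theorem 1

Constants here do not depend on $\Delta$ or on the policy. All averages are in expectation, and we may assume $\bar Q<\infty$. Write $\pi_r=\pi_r(p)$.

By (1), the unused service
$$u(t)=Q(t+1)-Q(t)-A(t)+\sum_rb_{\alpha_r(t)}$$
is nonnegative. Define
$$E(t)=\sum_r\big(\pi_r-p\cdot b_{\alpha_r(t)}+c_{\alpha_r(t)}\big)+p\cdot u(t).$$
Every term is nonnegative, and a resource with $\alpha_r(t)=0$ contributes $\pi_r$. By (3),
$$\sum_rc_{\alpha_r(t)}-h^*=E(t)+p\cdot(A(t)-\lambda)-p\cdot\big(Q(t+1)-Q(t)\big).\tag{8}$$
By (7), $\mathbb E\|Q(T)\|=O(\sqrt T)$. Summing (8) therefore shows that $E(t)$ plus the reconfiguration cost has average at most $\gamma$.

**(a)** Let $N_r(T)$ count the slots $t<T$ with $\alpha_r(t+1)\ne\alpha_r(t)$. A reconfiguration causes at most two such changes, so $r$ pays at least $\eta_rN_r(T)/2$ by time $T$. If $\delta_r>0$, the changes alternate between leaving $0$ and entering $0$, starting with a departure. Each departure follows at least $\delta_r$ slots with $\alpha_r=0$. So $r$ contributes at least $\delta_r\pi_rN_r(T)/2$ to $\sum_{t\le T}E(t)$. Hence
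$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_r(\eta_r+\delta_r\pi_r)N_r(T)\le2\gamma.\tag{9}$$

For a plan $x$, let
$$\Psi(x)=\Big\|\Big[\lambda-\sum_{r,a}b_ax_{r,a}\Big]^+\Big\|_1+\Big[\sum_{r,a}c_ax_{r,a}-h^*\Big]^+.$$
This function is continuous and vanishes exactly on $X^*$. Fixing some resources at single configurations defines a compact set of plans, and there are finitely many such sets. So there is $\psi>0$ such that $\Psi\ge\psi$ on each of them that misses $X^*$. Consequently, if $\Psi(x)<\psi$, then some $x^*\in X^*$ has $\mathcal S(x^*)\subseteq\mathcal S(x)$.

Let $\hat x(t)$ be the empirical plan of the effective configurations on $[t,t+k)$, and let $S=\sum_{\tau=t}^{t+k-1}(A(\tau)-\lambda)$. From $u\ge0$ and (8),
$$k\Big(\lambda-\sum_{r,a}b_a\hat x_{r,a}\Big)\le Q(t+k)-S,$$
$$k\Big(\sum_{r,a}c_a\hat x_{r,a}-h^*\Big)\le\sum_{\tau=t}^{t+k-1}E(\tau)+p\cdot S+p\cdot Q(t).$$
Since $\mathbb E\|S\|\le K\sqrt k$, the average of $\mathbb E\Psi(\hat x(t))$ is at most $\gamma+K(\bar Q+\sqrt k)/k$. Take $\gamma_0=\psi/4$ and $k=\lceil K_0(1+\bar Q)\rceil$, with $K_0\ge1$ large enough that this average is at most $\psi/2$.

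By Markov's inequality, the expected long-run fraction of windows with $\Psi(\hat x(t))<\psi$ is at least $1/2$. In each such window, the resources whose effective configuration changes have total penalty at least $\sigma_-$. Each change lies in at most $k$ windows. Thus (9) gives $2\gamma\ge\sigma_-/(2k)$, which proves (a).

**(b)** Let $\Pi=\sum_r\pi_r>0$ and $q=\Pr(A(0)=0)$. Since $p\cdot\lambda=h^*+\Pi>0$, we have $0<q<1$. If nothing arrives during $[t,t+k)$, then (8) gives
$$\sum_{\tau=t}^{t+k-1}E(\tau)\ge k\Pi-p\cdot Q(t).$$
Take $k=\lceil4\|p\|_\infty(1+\bar Q)/\Pi\rceil$. The right side is at least $k\Pi/2$ when $\|Q(t)\|_1\le2(1+\bar Q)$. That event has long-run average probability at least $1/2$ and is independent of the arrivals from slot $t$ onward. Hence $k\gamma\ge q^kk\Pi/4$. This gives $k\ge\log(\Pi/(4\gamma))/\log(1/q)$, which proves (b). ∎

### B. Proof of Proposition 1

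On this link, the ADCNC rule of [1, Section V-A] reads as follows. An idle link turns on when $Q>V$. An active link turns off when $V-Q>g(Q)$.

Take $V$ with $V-g(V)\ge2$. The queue rises by $1/2$ per idle slot and falls by $1/2$ per active slot. Every active period starts at the first multiple of $1/2$ above $V$. It ends no later than the first time $Q<V-g(V)$, because then $V-Q>g(V)\ge g(Q)$.

An active period therefore lasts at most $2g(V)+2$ slots, and the next idle period has the same length. The average running cost is $1/2=h^*$, and each pair of periods adds $2\eta$. After the first activation, $Q\ge V-g(V)-1/2$. ∎

### C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* A cycle starts with $D_r=F$. The ledger grows only in the $\ell-F$ slots with $\alpha_r=0$, and by at most one in each. So $D_r\le\ell$ throughout the cycle and at the start of the next. The next length thus satisfies $\ell'\le\ell+d_r$. Since $\ell\ge d_r$, we get $\ell'^2\le\ell^2+3d_r\ell$, and summing over cycles gives the growth bound. If $d_r=0$, all lengths equal $L_r$. This proves (a).

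If $\ell=L_r$, then $D_r\le L_r$ and the toll is zero. Otherwise exactly $\ell-F=d_r$ slots have $\alpha_r=0$, and $y_r\le D_r/d_r\le\ell/d_r$. This proves (b). ∎

*Proof of Lemma 2.* Put $Y(t)=A(t)-\sum_rb_{\alpha_r(t)}$. By (1),
$$Q_n(t+1)\le\max\{Q_n(t)+Y_n(t),\ A_{\max}+RG\}.$$
Iterating from $Q(0)=0$ gives $Q_n(t)\le A_{\max}+RG+\max_{0\le s\le t}\sum_{\tau=s}^{t-1}Y_n(\tau)$. The update rules give $U(\tau+1)-U(\tau)\ge Y(\tau)+\theta(\tau)$, and (5) follows. ∎

### D. Proof of Theorem 2

Constants here depend only on the network and $A_{\max}$. The constants implicit in $O(\cdot)$ as $T\to\infty$ are unrestricted.

**Step 1: a drift inequality.** Fix a vector $z\ge0$ and numbers $\phi_r\ge0$. Put $v_r=[y_r-\phi_r]^+$ and
$$\Phi=\tfrac12\|Z-z\|^2+\tfrac12\sum_rd_rv_r^2.$$
If $\delta_r>0$, then $d_rv_r=[D_r-L_r-d_r\phi_r]^+$. If $\delta_r=0$, then $v_r=0$. The increment of $D_r$ is $\mathbb 1\{\alpha_r=0\}-\mathbb 1\{\beta_r=0\}$. Projection onto the nonnegative orthant does not increase the distance to $z$, and $([x+e]^+)^2\le([x]^++e)^2$ for all real $x,e$. Therefore
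$$\begin{aligned}\Phi(t+1)-\Phi(t)\le{}&K+(Z-z)\cdot(A+\theta)+\sum_rv_r\mathbb 1\{\alpha_r=0\}\\&-\sum_r\Big((Z-z)\cdot b_{\beta_r}+v_r\mathbb 1\{\beta_r=0\}\Big),\end{aligned}\tag{10}$$
where the right side is evaluated at time $t$.

**Step 2: cost, counters and tolls.** Take $z=0$ and $\phi_r=0$. The planning rule gives
$$Z\cdot b_{\beta_r}-Vc_{\beta_r}+y_r\mathbb 1\{\beta_r=0\}=W_r+[y_r-W_r]^+.$$
Also $Z\cdot\theta\le N$. By Lemma 1, $\sum_{t<T}y_r\mathbb 1\{\alpha_r=0\}\le T+O(\sqrt T)$. For $e\in\{0,\epsilon\}$, applying (3) with $p=Z/V$ gives
$$Z\cdot\lambda-\sum_rW_r\le Vh^*(\lambda+e\mathbf 1)-e\|Z\|_1.$$
Define
$$C_T=\sum_{t<T}\sum_rc_{\beta_r(t)},\qquad S_T=\sum_{t<T}\|Z(t)\|_1,\qquad M_T=\sum_{t<T}Z(t)\cdot(A(t)-\lambda).$$
Summing (10), we obtain for both values of $e$
$$\Phi(T)+VC_T+eS_T+\sum_{t<T}\sum_r[y_r-W_r]^+\le T\big(K+Vh^*(\lambda+e\mathbf 1)\big)+M_T+O(\sqrt T).\tag{11}$$

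By (7), the martingale $M_T$ has predictable variation $\langle M\rangle_T\le KS_T^{3/2}$. The martingale strong law [16, Chapter 2] implies that a square-integrable martingale satisfies $M_T=O(1+\langle M\rangle_T^{3/5})$ almost surely. So $M_T=O(1+S_T^{9/10})$. Taking $e=\epsilon$ in (11) now gives, almost surely, $S_T=O(T)$, then $M_T=o(T)$, and then $\|Z(T)\|=O(\sqrt T)$. In expectation, $\mathbb EM_T=0$ and $\mathbb E\|Z(T)\|=O(\sqrt T)$. The rest of the proof applies in both senses.

Taking $e=0$ gives $\limsup C_T/T\le h^*(\lambda)+K/V$. Ledgers are nonnegative, so the actual running cost up to time $T$ is at most $C_T$. Resource $r$ pays for reconfigurations at average rate at most $|\mathcal A_r|\eta_r/L_r\le|\mathcal A_r|/V$. This proves the cost bound.

For $p\in P^*$ and $a\in\mathcal A_r$, we have $c_a\ge p\cdot b_a-\pi_r(p)$. The counter update gives $\sum_{t<T}\sum_rb_{\beta_r(t)}\ge\sum_{t<T}A(t)-Z(T)$. Hence $\liminf C_T/T\ge h^*(\lambda)$.

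The function $h^*$ has finitely many linear pieces and $\Lambda$ is bounded. So $h^*(\lambda+\epsilon\mathbf 1)-h^*(\lambda)\le K\epsilon$ and $\epsilon\le K$. By (11) with $e=\epsilon$, both $\epsilon\bar Z$ and the average of $[y_r-W_r]^+$ are at most $K(1+V\epsilon)$. Since $W_r\le G\|Z\|_1$,
$$\bar Z+\bar y_r\le K(V+1/\epsilon).\tag{12}$$

**Step 3: cycle lengths.** A complete cycle contributes $\ell^2$ to $\sum_t\ell_r(t)$. If $F\le\ell/2$, then $\ell\le L_r+2d_r$. Otherwise $\ell^2\le4F^2\le8\sum_{t\in\text{cycle}}D_r(t)$, because the ledger falls by at most one per slot. The last, incomplete cycle before $T$ contributes at most $\ell_r(0)^2+3d_rT$. Using $D_r\le L_r+d_ry_r$ and (12),
$$\bar\ell_r\le L_r+5d_r+8\bar D_r\le K\big(L_r+d_r(V+1/\epsilon)\big).$$

**Step 4: real backlog.** Let $\vartheta(t)=1/\big(GR(V+\|Z(t)\|_1)\big)\le1$, and define
$$P_r(t)=\max_{0\le s\le t}\Big\{\ell_r(s)-\sum_{\tau=s}^{t-1}\vartheta(\tau)\Big\}\ge\ell_r(t).$$
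Since $\theta_n\ge GR\vartheta$ and $D_r\le\ell_r$, Lemma 2 gives
$$Q_n(t)\le K+Z_n(t)+2G\sum_rP_r(t).$$
If $d_r=0$, then $P_r=L_r$. Suppose $d_r>0$. In the recursion $P_r(t+1)=\max\{P_r(t)-\vartheta(t),\ \ell_r(t+1)\}$, there are two kinds of slots.

- If the first term attains the maximum, $P_r^3$ falls by at least $\vartheta(t)P_r(t)^2$.
- Otherwise $P_r(t)\le\ell_r(t+1)+1\le3\ell_r(t)$, and $P_r^3$ rises by at most $[\ell_r(t+1)^3-\ell_r(t)^3]^+$. This bound is zero except at the end of a cycle of length $\ell$, where it is at most $(\ell+d_r)^3-\ell^3\le7d_r\ell^2$.

Summing over the slots $t<T$ of the first kind therefore gives
$$\sum\vartheta(t)P_r(t)^2\le\ell_r(0)^3+7d_r\sum_{t<T}\ell_r(t).$$
In those slots, use $P_r\le\vartheta P_r^2/d_r+d_r/\vartheta$. Combining the two kinds,
$$\bar P_r\le10\bar\ell_r+d_rGR(V+\bar Z).$$
Together with (12) and Step 3, this proves the backlog bound. Finally, (7) gives $Q(t)=O(\sqrt t)$ almost surely. ∎

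### E. Proof of Theorem 3

Constants may now depend on the network, $\Delta$ and the arrival law, but not on $V$ or on time. By Theorem 2, it is enough to treat $V$ larger than a constant. We first show that the counters stay near $VP^*$. We then bound the fluctuations of $U$ and apply Lemma 2.

**Step 1: the optimal prices.** Let $\mathcal T_r$ be the set of configurations of $r$ that have positive mass in some optimal plan. Since $X^*$ is convex, $r\in\mathcal S$ exactly when $|\mathcal T_r|\ge2$. Complementary slackness gives $p\cdot b_a-c_a=\pi_r$ for all $a\in\mathcal T_r$ and $p\in P^*$.

The Goldman–Tucker theorem [17] states that a solvable linear program has an optimal primal–dual pair in which each nonnegative variable is either positive or has positive reduced cost. Hence there are $p^\circ\in P^*$ and $\kappa_0>0$ with
$$p^\circ\cdot b_a-c_a\le\pi_r-\kappa_0\qquad\text{for all }r\text{ and }a\in\mathcal A_r\setminus\mathcal T_r.\tag{13}$$
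In particular, $0\notin\mathcal T_r$ implies $\pi_r>0$.

Call a queue *used* if a configuration in some $\mathcal T_r$ serves it. The constraints of (2) show that these configurations feed only used queues. They also show that an unused queue has $\lambda_n=0$, and hence no exogenous arrivals.

All $p\in P^*$ agree on the used queues. To see this, choose for each used $n$ a configuration $a\in\mathcal T_r$ that serves it. Then
$$p_n=(c_a+\pi_r)/\mu_a+\xi_ap_{n'(a)},$$
where the last term is absent if the packets leave. The map $n\mapsto n'(a)$ has no cycle: a cycle would consist of transmissions only, and the price would fall strictly along it. So these equations determine $p_n$.

It follows that $P^*$ consists of all $p\ge0$ that take these values on the used queues and satisfy $p\cdot b_a-c_a\le\pi_r$ for all $r$ and $a\in\mathcal A_r$. Each $b_a$ has at most one positive entry, so $P^*$ is closed under entrywise maxima. Being compact, it has a largest element $\hat p$.

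**Step 2: attraction.** Take $\phi_r=V\pi_r$ in (10), so that $v_r=[y_r-V\pi_r]^+$. Define
$$\rho(t)^2=\operatorname{dist}(Z(t),VP^*)^2+\sum_rd_rv_r(t)^2.$$
Then $v_r\le\rho$ and $|W_r-V\pi_r|\le G\operatorname{dist}(Z,VP^*)$. The quantities $Z$, $v_r$ and $\rho$ change by at most $K$ per slot.

For any $z\in VP^*$, the planning rule gives
$$(Z-z)\cdot b_{\beta_r}+v_r\mathbb 1\{\beta_r=0\}\ge\max\{W_r,y_r\}-V\pi_r.$$
Let $f(p)=\sum_r\pi_r(p)-p\cdot\lambda+h^*$, a maximum of finitely many affine functions. Hoffman's bound [18] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $f(p)\ge\kappa\operatorname{dist}(p,P^*)$ for $p\ge0$. Summing over $r$,
$$\sum_r\Big((Z-z)\cdot b_{\beta_r}+v_r\mathbb 1\{\beta_r=0\}\Big)-(Z-z)\cdot\lambda\ \ge\ Vf(Z/V)+\sum_r[y_r-W_r]^+\ \ge\ \kappa_1\rho.\tag{14}$$
The last inequality uses $v_r\le[y_r-W_r]^++G\operatorname{dist}(Z,VP^*)$.

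Divide time into blocks of $m$ slots. Put $\rho_i=\rho(im)$ and
$$\nu_i=\Big\|\sum_{t=im}^{(i+1)m-1}(A(t)-\lambda)\Big\|.$$
In block $i$, let $z$ be the point of $VP^*$ nearest to $Z(im)$.

The term $v_r\mathbb 1\{\alpha_r=0\}$ in (10) is nonzero only in lossy slots. By Lemma 1(b), cycles of length at most $m$ contribute at most $m^2$ to its sum over the block. At most two longer cycles meet the block, and they contribute at most $2d_r(\rho_i+Km)$. Summing (10) over the block and using (14) gives
$$\tfrac12\rho_{i+1}^2\le\tfrac12\rho_i^2+\rho_i\Big(\nu_i-\kappa_1m+\frac{m\sqrt N}V+2\sum_rd_r\Big)+Km^2,$$
with $K$ independent of $m$.

Since $\mathbb E\nu_i\le K\sqrt m$, we can fix $m$ so that $\mathbb E\nu_i$ and $2\sum_rd_r$ are each at most $\kappa_1m/8$. Take $V\ge8\sqrt N/\kappa_1$. If $\rho_i\ge8Km/\kappa_1$, the inequality $\sqrt{\rho^2+2x}\le\rho+x/\rho$ gives $\rho_{i+1}\le\rho_i+\nu_i-\kappa_1m/2$. Otherwise $\rho_{i+1}$ is bounded by a constant. So
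$$\rho_{i+1}\le\max\{K,\ \rho_i+\nu_i-\kappa_1m/2\}.$$

Extend the i.i.d. arrivals to negative times, and let
$$J_i=\sup_{k\ge0}\sum_{l=i-k}^{i-1}(\nu_l-\kappa_1m/4).$$
Then $J_{i+1}=[J_i+\nu_i-\kappa_1m/4]^+$. Induction gives $\rho_i\le K+J_i+[\rho_0-i\kappa_1m/4]^+$, where $\rho_0\le KV$.

The summands of $J_i$ are bounded and i.i.d. with negative mean. Choose $\kappa_2>0$ with $\mathbb Ee^{\kappa_2(\nu_0-\kappa_1m/4)}\le1$. The maximal inequality for nonnegative supermartingales gives $\Pr(J_i>x)\le e^{-\kappa_2x}$. Define
$$\Gamma(t)=\log V+\sup_{s\le t}\Big\{J_{\lfloor s/m\rfloor}-\frac2{\kappa_2}\log(1+t-s)\Big\}\ \ge\ \log V.$$
A union bound gives $\Pr(\Gamma(t)>\log V+x)\le2e^{-\kappa_2x}$. Along each residue class modulo $m$, the process $\Gamma$ is stationary and ergodic. Hence
$$\bar\Gamma\le\log V+K\quad\text{almost surely and in expectation.}\tag{15}$$

The transient $[\rho_0-i\kappa_1m/4]^+$ is at most $KV$ and vanishes after $KV$ slots. For $t$ beyond a deterministic time $t_0(V)\ge V^4$, it is absorbed by the logarithm in the bound
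$$\rho(s)\le K\big(\Gamma(t)+\log(1+t-s)\big),\qquad0\le s\le t.\tag{16}$$
Fix such a $t$ and write $\Gamma=\Gamma(t)$. By (15), it remains to prove the pathwise bound
$$\|Q(t)\|_1\le2V\sum_{r\in\mathcal S}G_r(\eta_r+d_r\pi_r)+K\Gamma.\tag{17}$$

**Step 3: only the recent past matters.** At all times,
$$\|Z\|\le KV+\rho,\qquad D_r\le L_r+d_r(V\pi_r+\rho).\tag{18}$$
Put $B_k=V+\Gamma+\log(1+k)$. By (16) and (18), the expression in braces in (5) at $s=t-k$ is at most $KB_k-k/(KB_k)$. For large $V$, this is negative whenever $k\ge(V+\Gamma)^3$. Such $s$ can be ignored, and we also obtain $\|Q(t)\|_1\le K(V+\Gamma)$.

Let $I=[t-V^4,t]$. By (16), $\rho\le H:=K_1\Gamma$ on $I$, for some $K_1\ge1$. Set $K_2=(2G+1)/\kappa_0$. Choose $\kappa_3\in(0,1]$ so that $K_2\kappa_3\le1$ and $G\kappa_3<\pi_r$ for every positive $\pi_r$. If $H>\kappa_3V$, the bound just obtained already gives (17).

Assume from now on that $H\le\kappa_3V$. Then $\Gamma\le V$, so only $s\in I'=[t-8V^3,t]$ matters in (5). On $I$,
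$$\kappa/V\le\theta_n\le1/V,\qquad|W_r-V\pi_r|\le GH,\qquad Z\le V\hat p+H\mathbf 1.\tag{19}$$
Moreover, every cycle that meets $I$ has length at most $KV$. Indeed, if it starts at $s$ and has length $\ell$, then $t-s\le V^4+\ell$. Hence
$$\ell\le L_r+d_r+D_r(s)\le K\big(V+\log(1+V^4+\ell)\big),$$
which forces $\ell\le KV$.

**Step 4: counters of unused queues.** On $I$, the used coordinates of $Z$ are within $H$ of those of $V\hat p$. We show that the inflation brings the other coordinates close to $V\hat p$ as well. Put
$$\omega=K_2H/V\le1,\qquad z=V\big((1-\omega)\hat p+\omega p^\circ\big).$$
Then $z\in VP^*$ and $\|z-V\hat p\|\le KH$. Let $\zeta$ equal $Z-z$ on unused queues and zero on used queues.

Call a nonidle configuration of $r$ *stray* if it is not in $\mathcal T_r$. Suppose that $r$ plans a stray $a$ at a time in $I$. By (19) and (13),
$$Z\cdot b_a-Vc_a\ge V\pi_r-GH,\qquad z\cdot b_a-Vc_a\le V\pi_r-(2G+1)H.$$
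The used coordinates contribute at most $GH$ to $(Z-z)\cdot b_a$. Therefore $\zeta\cdot b_a\ge H$.

Let $j(\tau)\le R$ be the number of stray configurations planned in slot $\tau$. Unused counters change only through these configurations and through $\theta$. So on $I$,
$$\|\zeta(\tau+1)\|^2\le\|\zeta(\tau)\|^2+2\zeta(\tau)\cdot\theta(\tau)-2Hj(\tau)+\frac{2N}{V^2}+2G^2Rj(\tau).$$
By (19), every entry of $\zeta$ is at most $KH$. Treating positive and negative entries separately gives $\zeta\cdot\theta\le(KH-\kappa\|\zeta\|)/V$. Also $H\ge\log V\ge2G^2R$ for large $V$. Thus
$$\|\zeta(\tau+1)\|^2\le\|\zeta(\tau)\|^2+\frac{K_3H-\kappa_4\|\zeta(\tau)\|}V-Hj(\tau).\tag{20}$$

While $\|\zeta\|\ge2K_3H/\kappa_4$, inequality (20) makes $\|\zeta\|$ fall by at least $\kappa_4/(4V)$ per slot. Below that level, its square rises by at most $K_3H/V$ in a slot. At the start of $I$ we have $\|\zeta\|\le KV$. Hence, after the first $KV^2$ slots of $I$, we have $\|\zeta\|\le KH$ and so
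$$\|Z-V\hat p\|\le KH.\tag{21}$$
Now sum (20) over any $k$ consecutive slots in this later part of $I$, and divide by $H$. This gives
$$\sum j(\tau)\le K(H+k/V).\tag{22}$$
For large $V$, the interval $I'$ begins at least $V^4/2$ slots after $I$ does. The transients of length $KV^2$, here and in the next step, therefore end many cycles before $I'$.

**Step 5: ledgers.** For $r\in\mathcal S$, (18) gives
$$D_r\le(\eta_r+d_r\pi_r)V+KH\qquad\text{on }I'.\tag{23}$$
Now let $r\notin\mathcal S$, so that $\mathcal T_r=\{a^*\}$. We claim that each entry $D_{r,a}$ varies by at most $KH$ on $I'$.

A ledger contains only slots planned in the current cycle or the previous one. These two cycles have total length at most $KV$. By (22), $D_{r,a}\le KH$ on $I'$ for every stray $a$. This proves the claim if $a^*=0$.

If $a^*\ne0$, it suffices to bound the variation of the total $D_r$. Here $\pi_r>0$ by (13), so $W_r\ge V\pi_r-GH>0$ on $I$.

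- Suppose $\delta_r=0$. The toll is zero, so a nonidle configuration is planned in every slot of $I$. After one complete cycle in $I$, each cycle has $F=\ell=L_r$. The resource then both plans and runs a nonidle configuration in every slot, and $D_r$ is constant.
- Suppose $\delta_r>0$, and let $D^\circ=L_r+d_r(V\pi_r-GH)$. While $D_r<D^\circ$, we have $y_r<W_r$, so a nonidle configuration is planned. Then $D_r$ cannot fall, and it rises in each slot with $\alpha_r=0$. Every cycle has such a slot. Thus $D_r$ reaches $D^\circ$ within $KV$ cycles, that is, within $KV^2$ slots. For the rest of $I$ it is at least $D^\circ-1$. By (18), it is also at most $D^\circ+KH$.

This proves the claim. Combining it with (21), for every $s\in I'$ we have
$$U_n(t)-U_n(s)\le KH+\sum_{r\in\mathcal S}\max_{a\in\mathcal A_r}|b_{a,n}|\,\big(D_r(t)+D_r(s)\big).$$
Insert (23), apply Lemma 2 and sum over $n$. Since $H=K_1\Gamma$, this gives (17). Averaging (17) and using (15) proves (6). ∎
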